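\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\diag}{\mathrm{Diag}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbf{1}}
\newcommand{\tout}{t_{\mathrm{out}}}
\newcommand{\tin}{t_{\mathrm{in}}}
\newcommand{\Vin}{\bm{V}_{\mathrm{in}}}
\newcommand{\Ein}{\bm{E}_{\mathrm{in}}}
\newcommand{\Eout}{\bm{E}_{\mathrm{out}}}
\newcommand{\Sig}{\bm{\Sigma}}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}[section]

\title{Holdout cross-validation for non-Gaussian covariance matrix estimation using one-dimensional projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
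The holdout estimator of a covariance matrix takes its eigenvectors from one part of the data and its eigenvalues from the other. Lamrani, Collins and Bouchaud computed its expected Frobenius error under rotationally invariant noise by means of Weingarten calculus. We give a short elementary proof of their formula. Once the train set is fixed, each holdout eigenvalue is an average of i.i.d.\ real variables, and the formula reduces to the variance of a sample mean. The constant is identified by computing one scalar expectation in two ways. The proof is exact in every dimension. It uses rotational invariance only to ensure that the noise has the same fourth moment in all directions, and we show that this weaker condition is necessary and sufficient for the formula to hold for all population covariances. We also recover, in a compact form, the optimal train-test ratio of the linear shrinkage approximation.
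\end{abstract}

\section{Introduction}

When the number of features is comparable to the number of observations, the eigenvalues of a sample covariance matrix are much more dispersed than those of the population. A standard remedy is to keep the sample eigenvectors and to correct the eigenvalues, by linear shrinkage \cite{LW}, by nonlinear shrinkage \cite{LP}, or by cross-validation \cite{Bartz}. The holdout is the most basic form of cross-validation: a train set provides the eigenvectors, and a test set is used to measure the variance along each of them.

This estimator was studied by Abadir, Distaso and \v{Z}ike\v{s} \cite{ADZ}, and Lam \cite{Lam} proved that a suitable split makes it asymptotically as efficient as optimal nonlinear shrinkage. For Gaussian data, Lamrani, Bongiorno and Potters \cite[Proposition 3.1]{LBP} used Wick's theorem to express its expected Frobenius error in terms of the oracle eigenvalues. The main result of Lamrani, Collins and Bouchaud \cite[Proposition 3]{LCB} extends this expression to every rotationally invariant noise with a finite fourth moment. Their proof, the only one we know of in this generality, obtains all the fourth-order joint moments of the noise from the orthogonal Weingarten formula. It deduces the expected product of any two entries of the test covariance matrix, and then sums these products against four entries of the train eigenvector matrix. The first two steps could be replaced by a formula for the covariance of a sample covariance matrix under elliptical sampling, of the kind proved by Ollila and Raninen \cite[Theorem 2]{OR}. This would only move the four-index computation into a reference.

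In this paper we show that the four-index computation is not needed at all. In the train eigenbasis, the Frobenius error depends on the test set only through $n$ scalar squared errors. Each of them involves the projection of the noise on a single direction, and all directions are equivalent. The ingredients are classical. Comparing each holdout eigenvalue with its oracle counterpart through the independence of the two sets is part of Lam's asymptotic analysis \cite{Lam}, and Bartz \cite{Bartz} notes the resulting unbiasedness. The oracle estimator is an orthogonal projection for the Frobenius norm \cite{LP}. The link between the fourth moment of a coordinate and that of the norm is well known for spherical distributions \cite{FKN,OR}. We reprove it by comparison with a Gaussian vector, a standard device, a version of which serves for higher moments in the appendix of \cite{LCB}. Our contribution is to observe that these one-dimensional facts give the whole formula.

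Section \ref{sec:def} fixes the notation. Section \ref{sec:general} contains the complete proof of the error formula, and the rest of Section \ref{sec:error} treats its range of validity and the optimal split. Section \ref{sec:app} gives examples.

\section{Definitions}
\label{sec:def}

\subsection{Covariance matrix cleaning}

We keep the model of \cite{LCB}. We write $|\cdot|$ for the Euclidean norm, $\Id$ for the identity matrix, $\tau=\frac1n\Tr$ for the normalized trace, and $\Vert\bm{A}\Vert^2=\tau(\bm{A}^2)$ for the squared Frobenius norm of a symmetric matrix. The operator $\diag$ keeps only the diagonal of a matrix.

\begin{definition}
\label{def:model}
The noise vectors $\bm{x}_1,\dots,\bm{x}_t$ are i.i.d.\ copies of a random vector $\bm{\xi}\in\mathbb{R}^n$ with $\E[\bm{\xi}\bm{\xi}^T]=\Id$ and $\E|\bm{\xi}|^4<\infty$. We set
\begin{equation}
\gamma=\frac{\E\left[\Tr((\bm{\xi}\bm{\xi}^T)^2)\right]}{n(n+2)}=\frac{\E|\bm{\xi}|^4}{n(n+2)}.
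\end{equation}
The population covariance $\Sig$ is a symmetric positive semi-definite $n\times n$ matrix. It is either deterministic, or random and independent of the noise with $\E[\tau(\Sig^2)]<\infty$. The sample covariance over a set of indices $\mathcal{I}$ is
\begin{equation}
\bm{E}_{\mathcal{I}}=\frac{1}{\#\mathcal{I}}\sum_{s\in\mathcal{I}}\sqrt{\Sig}\,\bm{x}_s\bm{x}_s^T\sqrt{\Sig}.
\end{equation}
\end{definition}

\begin{definition}
Split $\{1,\dots,t\}$ into a train set $\mathcal{I}_{\mathrm{in}}$ and a test set $\mathcal{I}_{\mathrm{out}}$ of sizes $\tin,\tout\geq1$, with sample covariances $\Ein$ and $\Eout$. The train-test ratio is $k=t/\tout$. Let $\Vin=(\bm{v}_1|\dots|\bm{v}_n)$ be an orthogonal matrix of eigenvectors of $\Ein$, chosen as a measurable function of $\Ein$. The \emph{holdout eigenvalues} and the \emph{oracle eigenvalues} are respectively
\begin{equation}
h_i=\bm{v}_i^T\Eout\bm{v}_i\qquad\text{and}\qquad d_i=\bm{v}_i^T\Sig\bm{v}_i,
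\end{equation}
and the \emph{holdout estimator} is
\begin{equation}
\bm{\Xi}^H=\Vin\diag(\Vin^T\Eout\Vin)\Vin^T=\sum_{i=1}^n h_i\,\bm{v}_i\bm{v}_i^T.
\end{equation}
\end{definition}

Note that $\tau(\diag(\Vin^T\Sig\Vin)^2)=\frac1n\sum_i d_i^2$. This quantity is at most $\tau(\Sig^2)$, so its expectation is finite.

\subsection{One-dimensional projections}

\begin{definition}
The vector $\bm{\xi}$ is \emph{rotationally invariant} if $\bm{O}\bm{\xi}$ has the law of $\bm{\xi}$ for every orthogonal matrix $\bm{O}$.
\end{definition}

Every unit vector is the first row of an orthogonal matrix. For rotationally invariant $\bm{\xi}$, the projection $\bm{a}^T\bm{\xi}$ therefore has the law of $|\bm{a}|\,\xi_1$. Writing $\mu=\E[\xi_1^4]$, we get
\begin{equation}
\label{eq:proj}
\E\left[(\bm{a}^T\bm{\xi})^2\right]=|\bm{a}|^2,\qquad \E\left[(\bm{a}^T\bm{\xi})^4\right]=\mu\,|\bm{a}|^4\qquad\text{for all }\bm{a}\in\mathbb{R}^n.
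\end{equation}

\section{Frobenius error of the holdout estimator and optimal split}
\label{sec:error}

We first prove the main result of \cite{LCB} from Eq.~\eqref{eq:proj} alone. The later subsections are complements and play no part in that proof.

\subsection{General holdout error}
\label{sec:general}

\begin{proposition}
\label{prop:main}
In the model of Definition \ref{def:model}, let $\bm{\xi}$ be rotationally invariant. For all $n\geq1$ and $1\leq\tout\leq t-1$,
\begin{equation}
\label{eq:main}
\E\left[\Vert\bm{\Xi}^H-\Sig\Vert^2\right]=\left[\frac{k}{t}\,(3\gamma-1)-1\right]\E\left[\tau(\diag(\Vin^T\Sig\Vin)^2)\right]+\E\left[\tau(\Sig^2)\right].
\end{equation}
\end{proposition}

\begin{remark}
In \cite[Proposition 3]{LCB}, Eq.~\eqref{eq:main} is stated for positive definite $\Sig$ in the limit $n,t\to\infty$ with $n/t$ fixed. The identity at finite $n$ and $t$ contains that statement.
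\end{remark}

\begin{proof}
Since the $\bm{v}_i$ are orthonormal, $\Tr((\bm{\Xi}^H)^2)=\sum_i h_i^2$ and $\Tr(\bm{\Xi}^H\Sig)=\sum_i h_id_i$. Hence
\begin{equation}
\label{eq:square}
\Vert\bm{\Xi}^H-\Sig\Vert^2=\frac1n\sum_{i=1}^n\left[(h_i-d_i)^2-d_i^2\right]+\tau(\Sig^2).
\end{equation}

Condition on $\Sig$ and on the train data. This fixes the vector $\bm{a}_i=\sqrt{\Sig}\,\bm{v}_i$, for which $|\bm{a}_i|^2=d_i$, and leaves the law of the test noise unchanged. By Eq.~\eqref{eq:proj},
\[
h_i=\frac{1}{\tout}\sum_{s\in\mathcal{I}_{\mathrm{out}}}(\bm{a}_i^T\bm{x}_s)^2
\]
is then the average of $\tout$ i.i.d.\ variables with mean $d_i$ and variance $(\mu-1)d_i^2$. Removing the conditioning,
\begin{equation}
\label{eq:var}
\E\left[(h_i-d_i)^2\right]=\frac{\mu-1}{\tout}\,\E\left[d_i^2\right].
\end{equation}
As $1/\tout=k/t$, Eqs.~\eqref{eq:square} and \eqref{eq:var} give Eq.~\eqref{eq:main} with $\mu$ in place of $3\gamma$.

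To see that $\mu=3\gamma$, take $\bm{g}\sim\mathcal{N}(0,\Id)$ independent of $\bm{\xi}$. Given $\bm{\xi}$, the variable $\bm{g}^T\bm{\xi}$ is $\mathcal{N}(0,|\bm{\xi}|^2)$, while given $\bm{g}$ we can apply Eq.~\eqref{eq:proj}. Thus
\begin{equation}
\label{eq:gauss}
3\,\E|\bm{\xi}|^4=\E\left[(\bm{g}^T\bm{\xi})^4\right]=\mu\,\E|\bm{g}|^4,
\end{equation}
and $\E|\bm{g}|^4=3n+n(n-1)=n(n+2)$.
\end{proof}

\begin{remark}
The proof gives a meaning to each term of Eq.~\eqref{eq:main}. The difference $\tau(\Sig^2)-\frac1n\sum_i d_i^2$ is the error of the oracle estimator $\sum_i d_i\bm{v}_i\bm{v}_i^T$. What remains is the sampling variance of the holdout eigenvalues, and $3\gamma-1$ is the variance of $\xi_1^2$. The $h_i$ are in general correlated, but Eq.~\eqref{eq:square} contains no product $h_ih_j$ with $i\neq j$, which is why no joint moments are needed. Nor did we use that the $\bm{v}_i$ are eigenvectors: any orthonormal basis computed from the train data would do.
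\end{remark}

\subsection{Range of validity}

The same argument identifies all the noise distributions for which the formula is true.

\begin{proposition}
\label{prop:iff}
In the model of Definition \ref{def:model}, fix $n$, $t$ and $\tout$, and do not assume rotational invariance. Then Eq.~\eqref{eq:main} holds for every positive semi-definite $\Sig$ if and only if $\E[(\bm{u}^T\bm{\xi})^4]$ is the same for all unit vectors $\bm{u}$.
\end{proposition}

\begin{proof}
Together with $\E[\bm{\xi}\bm{\xi}^T]=\Id$, the condition gives Eq.~\eqref{eq:proj}, so the previous proof applies. Conversely, let $\bm{u}$ be a unit vector and take $\Sig=\bm{u}\bm{u}^T$. All the $\bm{a}_i$ are then multiples of $\bm{u}$, so Eq.~\eqref{eq:var} holds with $\E[(\bm{u}^T\bm{\xi})^4]$ in place of $\mu$. The error is therefore the right-hand side of Eq.~\eqref{eq:main} with $\E[(\bm{u}^T\bm{\xi})^4]$ in place of $3\gamma$. Since $\sum_i d_i=1$, we have $\sum_i d_i^2>0$, and Eq.~\eqref{eq:main} forces $\E[(\bm{u}^T\bm{\xi})^4]=3\gamma$.
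\end{proof}

\subsection{Linear shrinkage approximation}

In \cite[Lemma 1]{LCB}, the four-index computation is reused to obtain the second moment of the sample covariance, on which the optimal split depends. It can be avoided there too. A version of the following identity for empirically centered data is in \cite[Lemma 1]{OR}.

\begin{lemma}
\label{lem:second}
Under the assumptions of Proposition \ref{prop:main},
\begin{equation}
\E\left[\tau(\Ein^2)\right]=\left(1+\frac{2\gamma-1}{\tin}\right)\E\left[\tau(\Sig^2)\right]+\frac{\gamma n}{\tin}\,\E\left[\tau(\Sig)^2\right].
\end{equation}
\end{lemma}

\begin{proof}
By conditioning, we may take $\Sig$ deterministic. We have $\tin^2\Tr(\Ein^2)=\sum_{s,s'\in\mathcal{I}_{\mathrm{in}}}(\bm{x}_s^T\Sig\bm{x}_{s'})^2$. Each of the $\tin(\tin-1)$ terms with $s\neq s'$ has mean $\Tr(\Sig^2)$. For the other $\tin$ terms, we compute $\frac13\E[(\bm{g}^T\sqrt{\Sig}\,\bm{\xi})^4]$ in two ways, as in Eq.~\eqref{eq:gauss}, and find
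\[
\E\left[(\bm{\xi}^T\Sig\bm{\xi})^2\right]=\gamma\,\E\left[(\bm{g}^T\Sig\bm{g})^2\right]=\gamma\left[\Tr(\Sig)^2+2\Tr(\Sig^2)\right].
\]
The last equality follows by diagonalizing $\Sig$, since the $g_j^2$ are independent with mean $1$ and variance $2$. Adding the terms and dividing by $n\tin^2$ gives the result.
\end{proof}

Let us recall the approximation made in \cite{LCB}. The matrix $\Sig$ is a white inverse Wishart with parameter $p>0$, for which $\E[\tau(\Sig)]$ and $\E[\tau(\Sig)^2]$ tend to $1$ and $\E[\tau(\Sig^2)]$ tends to $1+p$. The oracle eigenvalues are replaced by the eigenvalues of $\Id+r_{\mathrm{in}}(\Ein-\Id)$, where $r_{\mathrm{in}}=p/(p+\gamma n/\tin)$. By Lemma \ref{lem:second}, their expected mean square is $1+p\,r_{\mathrm{in}}$ to leading order. With this substitution, the right-hand side of Eq.~\eqref{eq:main} becomes $L(\tout)$, where\footnote{The ratio $n/\tin=kn/(kt-t)$ is misprinted as $kn/(kt-1)$ in \cite[Corollary 1]{LCB}.}
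\begin{equation}
\label{eq:L}
L(m)=\left(\frac{3\gamma-1}{m}-1\right)\left(1+\frac{p^2}{p+\gamma n/(t-m)}\right)+1+p.
\end{equation}

\subsubsection{Optimal split}

As in \cite{LCB}, the next statement concerns the approximation $L$, with $m$ treated as a real variable, and not the exact error.

\begin{corollary}
Fix $p>0$ and $q=n/t>0$, and assume that $\gamma$ stays bounded as $n\to\infty$. Put $c=3\gamma-1$ and $r=p/(p+\gamma q)$. For $n$ large enough, $L$ has a unique minimizer $m$ in $[1,t-1]$, and the corresponding ratio $t/m$ is
\begin{equation}
\label{eq:kopt}
k_{\mathrm{opt}}=r\left(1+\sqrt{\frac{\gamma\,(n-cqr)}{c\,(1+pr)}}\right)\sim r\sqrt{\frac{\gamma}{c\,(1+pr)}}\;\sqrt{n}.
\end{equation}
\end{corollary}

\begin{proof}
Let $T=t/r=t+\gamma n/p$. The second factor in Eq.~\eqref{eq:L} equals $1+p-\gamma n/(T-m)$. Using $\gamma n/T=p(1-r)$ and partial fractions, we get
\[
L(m)=\frac{A}{m}+\frac{B}{T-m},\qquad A=c\,(1+pr),\qquad B=\gamma\,(n-cqr).
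\]
Jensen's inequality gives $\gamma\geq n/(n+2)$, so $c\geq1$ and $B>0$ for large $n$. The function $A/m+B/(T-m)$ is then strictly convex on $(0,T)$, and its derivative vanishes when $T/m=1+\sqrt{B/A}$. This is Eq.~\eqref{eq:kopt}. The minimizer is of order $\sqrt n$, so it lies in $[1,t-1]$ for large $n$.
\end{proof}

The exact expression in Eq.~\eqref{eq:kopt} is that of \cite[Corollary 2]{LCB} after cancellation of common factors.

\section{Applications to particular noise distributions}
\label{sec:app}

\subsection{Gaussian noise}

If $\bm{\xi}\sim\mathcal{N}(0,\Id)$, then $\mu=3$. The coefficient in Eq.~\eqref{eq:main} is $2/\tout-1$, and we obtain \cite[Proposition 3.1]{LBP} without Wick's theorem.

\subsection{Noise with a prescribed norm}

Let $\bm{\xi}=\rho\,\bm{u}$, where $\bm{u}$ is uniform on the unit sphere and $\rho$ is an independent real variable with $\E[\rho^2]=n$. Then $\gamma=\kappa\,n/(n+2)$, where $\kappa=\E[\rho^4]/\E[\rho^2]^2$. The cases considered in \cite{LCB} are a constant $\rho$, with $\kappa=1$, and a centered Gaussian, Laplace or Student $\rho$, with $\kappa=3$, $6$ and $3(\nu-2)/(\nu-4)$ respectively, where $\nu>4$ is the number of degrees of freedom.

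\subsection{Noise with independent coordinates}

Let $n\geq2$ and let the coordinates of $\bm{\xi}$ be i.i.d., centered, with variance $1$ and fourth moment $\mu$. For a unit vector $\bm{u}$,
\[
\E\left[(\bm{u}^T\bm{\xi})^4\right]=3+(\mu-3)\sum_{j=1}^n u_j^4.
\]
By Proposition \ref{prop:iff}, Eq.~\eqref{eq:main} holds for all $\Sig$ exactly when $\mu=3$. For instance, it holds for coordinates equal to $-\sqrt3$, $0$, $\sqrt3$ with probabilities $\frac16$, $\frac23$, $\frac16$, although this noise is not rotationally invariant.

\section{Conclusion}

The holdout error formula of Lamrani, Collins and Bouchaud follows from completing a square, the variance of a sample mean, and one comparison with a Gaussian vector. It is exact in finite dimension, and it holds for all population covariances precisely when the fourth moment of the noise does not depend on the direction. The remaining difficulty is to evaluate the oracle term $\E[\tau(\diag(\Vin^T\Sig\Vin)^2)]$ for non-Gaussian noise. This term is approximated in \cite{LCB} by linear and quadratic shrinkage, and we have not studied the accuracy of these approximations.

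\begin{thebibliography}{9}

\bibitem{LW}
Olivier Ledoit and Michael Wolf.
\newblock A well-conditioned estimator for large-dimensional covariance matrices.
\newblock {\em Journal of Multivariate Analysis}, 88(2):365--411, 2004.

\bibitem{LP}
Olivier Ledoit and Sandrine P\'ech\'e.
\newblock Eigenvectors of some large sample covariance matrix ensembles.
\newblock {\em Probability Theory and Related Fields}, 151(1):233--264, 2011.

\bibitem{Bartz}
Daniel Bartz.
\newblock Cross-validation based nonlinear shrinkage.
\newblock {\em arXiv:1611.00798}, 2016.

\bibitem{ADZ}
Karim M. Abadir, Walter Distaso, and Filip \v{Z}ike\v{s}.
\newblock Design-free estimation of variance matrices.
\newblock {\em Journal of Econometrics}, 181(2):165--180, 2014.

\bibitem{Lam}
Clifford Lam.
\newblock Nonparametric eigenvalue-regularized precision or covariance matrix estimator.
\newblock {\em The Annals of Statistics}, 44(3):928--953, 2016.

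\bibitem{LBP}
Lamia Lamrani, Christian Bongiorno, and Marc Potters.
\newblock Optimal data splitting for holdout cross-validation in large covariance matrix estimation.
\newblock {\em arXiv:2503.15186}, 2025.

\bibitem{LCB}
Lamia Lamrani, Beno\^{\i}t Collins, and Jean-Philippe Bouchaud.
\newblock Holdout cross-validation for large non-Gaussian covariance matrix estimation using Weingarten calculus.
\newblock {\em arXiv:2509.13923}, 2025.

\bibitem{OR}
Esa Ollila and Elias Raninen.
\newblock Optimal shrinkage covariance matrix estimation under random sampling from elliptical distributions.
\newblock {\em arXiv:1808.10188}, 2018.

\bibitem{FKN}
Kai-Tai Fang, Samuel Kotz, and Kai Wang Ng.
\newblock {\em Symmetric Multivariate and Related Distributions}.
\newblock Chapman and Hall, 1990.

\end{thebibliography}

\end{document}
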